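\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\An}{A_{\mathrm n}}
\newcommand{\Bn}{B_{\mathrm n}}
\newcommand{\Fn}{F_{\mathrm n}}
\newcommand{\uid}{u_{\mathrm{id}}}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the Small-Gain Regulation Theorem for Decoupled Input Filtering with Polynomial Exogenous Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cichella and Marconi recently combined an internal model of the polynomials of
degree at most $N$ with an input filter and an auxiliary copy of the plant.
They proved that this controller stabilizes and regulates an uncertain linear
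plant if the nominal plant, the nominal unfiltered loop and the filter are
stable, the filter agrees with the identity to order $N$ at the origin, and
the uncertainty meets a small-gain bound. We give a simpler proof of the full
theorem. It rests on one identity: the true regulated error is a constant
matrix times the $(N+1)$-th derivative of the controller state. An eigenvector
calculation shows that the closed loop is stable. The $(N+1)$-th derivative of
its state solves the unforced equation, so the error decays exponentially. The
proof needs no steady state, Sylvester equation or determinant, and no
separate treatment of the nominal plant.
\end{abstract}

\section{Introduction}

In linear output regulation, a controller must cancel the effect of references
and disturbances of a known class on an error signal. By the internal model
principle \cite{francis1975,davison1976}, it can do so robustly only if it
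reproduces the dynamics of that class. For polynomials of degree at most $N$,
the usual construction integrates the error $N+1$ times. The error is then the
$(N+1)$-th derivative of a controller state, and in a stable linear loop with
such a polynomial input, that derivative tends to zero.

This paper is about the filtered architecture of Cichella and Marconi
\cite{cm2026}, to which this reasoning does not apply directly. They smooth
the command with a filter and use an auxiliary plant copy to hide the filter
from the regulator. Their internal model therefore integrates the error of a
fictitious unfiltered plant instead of the true error. Their main result
\cite[Theorem~1]{cm2026} is that the loop is internally stable and the true
error still tends to zero, under stability assumptions on the nominal data,
blocking conditions on the filter, and a small-gain bound on additive
uncertainty.

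The only earlier proof known to us is the one in \cite{cm2026}. For stability,
it writes the closed-loop matrix as a structured perturbation of a block
triangular matrix and factors its characteristic polynomial by a determinant
identity. For regulation, it repeats the proof of a lemma for the exactly
known plant. A Sylvester equation yields a polynomial steady state, on which
the fictitious error vanishes. The command is split into a polynomial part and
a transient, the filter mismatch caused by each part is shown to decay, and
this decay is then propagated through the plant copy.

We show that the controller does contain an exact $(N+1)$-fold integral of the
true error, as a linear combination of the states of the internal model, the
plant copy and the filter. The elementary reasoning of the first paragraph
then replaces the whole steady-state analysis.

The tools are classical. Differentiating a loop until the exogenous signal
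disappears is a standard device of servomechanism theory \cite{davison1972},
taught as the error-space approach \cite{franklin}. The eigenvector form of
the small-gain argument is familiar from work on stability radii
\cite{hinrichsen1986}. That a filter matching the identity at the origin can
carry an internal model is known in internal model control \cite{morari1989}
and for disturbance observers \cite{joo2016}. From \cite{cm2026} we keep the
subtraction of the copy from the plant, the resulting cascade of transfer
matrices, and the use of the maximum modulus principle. We also keep its
formula (8) for the $(N+1)$-th derivative of the internal model state, which
is used there on the steady state, following \cite{cichella2026poly}. We
rederive what we need, and no result of these papers is assumed.

The paper makes two contributions.
\begin{itemize}
\item An identity expressing the true error through the $(N+1)$-th derivative
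of the controller state (Lemma~\ref{lem:identity}). It requires the blocking
conditions and nonsingular state matrices for the filter and the copy, and it
does not involve the plant equations.
\item A short proof of \cite[Theorem~1]{cm2026}, with no added hypothesis
(Theorem~\ref{thm:robust}).
\end{itemize}

Section~\ref{sec:problem} describes the plant and the controller.
Section~\ref{sec:approach} derives the identity, and Section~\ref{sec:robust}
proves the theorem. Section~\ref{sec:example} illustrates the identity on a
scalar design, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

We use the setting of \cite{cm2026}, and write $\col(\cdot)$ for stacked
vectors. The plant is
\begin{equation}\label{eq:plant}
\dot x=(\An+\Delta A)x+(\Bn+\Delta B)u+Pw,\qquad e=Cx+Qw,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and error
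$e\in\mathbb R^p$. The matrices $\An,\Bn$ are known, while $\Delta A,\Delta B$
are constant and unknown. The entries of $w(t)$ are polynomials of degree at
most $N$, so $w^{(N+1)}=0$.

The controller consists of an internal model, a plant copy, a filter and a
feedback law:
\begin{align}
\dot\eta&=D\eta+\Upsilon(e-C\chi),\label{eq:im}\\
\dot\chi&=\An\chi+\Bn(u-\uid),\label{eq:copy}\\
\dot\xi&=A_W\xi+B_W\uid,\qquad u=C_W\xi,\label{eq:filter}\\
\uid&=K_x(x-\chi)+K_\eta\eta.\label{eq:law}
\end{align}
Here $D=I_p\otimes D_N$ and $\Upsilon=I_p\otimes\Upsilon_N$, where
$D_N\in\mathbb R^{(N+1)\times(N+1)}$ is nilpotent,
$\Upsilon_N\in\mathbb R^{N+1}$, and $(D_N,\Upsilon_N)$ is controllable. Hence
\begin{equation}\label{eq:ctrb}
D^{N+1}=0,\qquad
\mathcal C:=[\,D^N\Upsilon\ \cdots\ D\Upsilon\ \ \Upsilon\,]
\ \text{ is square and nonsingular},
\end{equation}
because $\mathcal C$ equals $I_p\otimes[\,D_N^N\Upsilon_N\ \cdots\ \Upsilon_N\,]$
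up to the order of its columns. The filter has transfer matrix
$W(s)=C_W(sI-A_W)^{-1}B_W$. The \emph{blocking conditions} are $W(0)=I_m$ and
$W^{(k)}(0)=0$ for $1\le k\le N$, that is,
\begin{equation}\label{eq:blocking}
W(s)-I_m=O(s^{N+1})\qquad\text{as }s\to0.
\end{equation}

With $\zeta=\col(x,\eta,\chi,\xi)$, equations \eqref{eq:plant}--\eqref{eq:law}
form a linear system
\begin{equation}\label{eq:cl}
\dot\zeta=M\zeta+Gw,
\end{equation}
whose solutions are smooth. We will not need the entries of $M$ or $G$. The
goal is to prove \emph{internal stability}, meaning that $M$ is Hurwitz, and
\emph{regulation}, meaning that $e(t)\to0$ from every initial state.

\section{Proposed approach}\label{sec:approach}

We regard the copy and the filter as a single system with state
$\psi=\col(\chi,\xi)$, input $\uid$ and output $\chi=C_\psi\psi$, where
$C_\psi=[\,I_n\ \ 0\,]$:
\begin{equation}\label{eq:psi}
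\dot\psi=A_\psi\psi+B_\psi\uid,\qquad
A_\psi=\begin{bmatrix}\An&\Bn C_W\\0&A_W\end{bmatrix},\qquad
B_\psi=\begin{bmatrix}-\Bn\\B_W\end{bmatrix}.
\end{equation}
By \eqref{eq:copy}--\eqref{eq:filter}, its transfer matrix is
\begin{equation}\label{eq:V}
V(s):=C_\psi(sI-A_\psi)^{-1}B_\psi=(sI-\An)^{-1}\Bn\big(W(s)-I_m\big).
\end{equation}
One differentiation formula, applied to $\eta$ and to $\psi$, recovers first
$e-C\chi$ and then $\chi$.

\begin{lem}\label{lem:identity}
Let $\An$ and $A_W$ be nonsingular, and let \eqref{eq:blocking} hold. Denote by
$J$ the first $p$ rows of $\mathcal C^{-1}$. Then all smooth signals that
satisfy \eqref{eq:im}--\eqref{eq:filter} also satisfy
\begin{equation}\label{eq:identity}
e=\frac{d^{N+1}}{dt^{N+1}}\Big(J\eta+CC_\psi A_\psi^{-N-1}\psi\Big).
\end{equation}
\end{lem}

\begin{proof}
If $\dot y=Sy+Ua$ with constant matrices $S,U$, repeated differentiation gives
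\begin{equation}\label{eq:diff}
y^{(N+1)}=S^{N+1}y+\sum_{k=0}^{N}S^{N-k}Ua^{(k)}.
\end{equation}
For \eqref{eq:im}, where $a=e-C\chi$ and $D^{N+1}=0$, this reads
$\eta^{(N+1)}=\mathcal C\col(a,\dot a,\dots,a^{(N)})$. Thus
\[
J\eta^{(N+1)}=e-C\chi.
\]
Near $s=0$ we have $V(s)=-\sum_{k\ge0}C_\psi A_\psi^{-k-1}B_\psi\,s^k$, and
$V(s)=O(s^{N+1})$ by \eqref{eq:blocking} and \eqref{eq:V}. So
$C_\psi A_\psi^{-k-1}B_\psi=0$ for $0\le k\le N$. Apply \eqref{eq:diff} to
\eqref{eq:psi} and multiply by $C_\psi A_\psi^{-N-1}$. Every term of the sum
vanishes, leaving
\[
C_\psi A_\psi^{-N-1}\psi^{(N+1)}=\chi.
\]
The last two displays give \eqref{eq:identity}.
\end{proof}

\section{Partially unknown systems}\label{sec:robust}

The hypotheses of \cite{cm2026} are stated in terms of the nominal unfiltered
loop matrix
\[
\Fn=\begin{bmatrix}\An+\Bn K_x&\Bn K_\eta\\ \Upsilon C&D\end{bmatrix}
\]
and of the transfer matrices
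\begin{align*}
T_x(s)&=\Gamma(sI-\Fn)^{-1}E_z, & T_A&=T_x+VT_u,\\
T_u(s)&=K(sI-\Fn)^{-1}E_z, & T_B&=WT_u,
\end{align*}
where $K=[\,K_x\ \ K_\eta\,]$, $\Gamma=[\,I_n\ \ 0\,]$ and $E_z=\Gamma^\top$.
We write $\|\cdot\|$ for the spectral norm and
$\|L\|_\infty=\sup_{\omega\in\mathbb R}\|L(j\omega)\|$. If $L$ is a strictly
proper rational matrix with no pole in $\operatorname{Re}s\ge0$, the maximum
modulus principle, applied to $a^*L(s)b$ for unit vectors $a,b$, gives
\begin{equation}\label{eq:max}
\|L(\lambda)\|\le\|L\|_\infty\qquad\text{for }\operatorname{Re}\lambda\ge0.
\end{equation}

\begin{thm}[{Cichella and Marconi \cite[Theorem~1]{cm2026}}]\label{thm:robust}
For the loop \eqref{eq:plant}--\eqref{eq:law}, with $w$ polynomial of degree at
most $N$, assume that
\begin{enumerate}
\item[(i)] $\Fn$ is Hurwitz;
\item[(ii)] the blocking conditions \eqref{eq:blocking} hold;
\item[(iii)] $\An$ and $A_W$ are Hurwitz;
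\item[(iv)] $L:=\Delta A\,T_A+\Delta B\,T_B$ satisfies $\|L\|_\infty<1$.
\end{enumerate}
Then $M$ is Hurwitz, and $e(t)\to0$ exponentially from every initial state.
\end{thm}

\begin{proof}
\emph{Stability.} Let $M\zeta_0=\lambda\zeta_0$ with
$\operatorname{Re}\lambda\ge0$. We show that $\zeta_0=0$. Along the complex
solution $\zeta(t)=\exp(\lambda t)\zeta_0$ of the loop with $w=0$,
differentiation is multiplication by $\lambda$. Put $z=\col(x-\chi,\eta)$ and
$d=\Delta A\,x+\Delta B\,u$, so that $\uid=Kz$. Subtracting \eqref{eq:copy}
from \eqref{eq:plant}, and using \eqref{eq:im} and \eqref{eq:psi}, we get
\begin{equation}\label{eq:mode}
(\lambda I-\Fn)z=E_zd,\qquad(\lambda I-A_\psi)\psi=B_\psi Kz.
\end{equation}
Both matrices on the left are nonsingular, by (i) and (iii). Hence
$\uid=T_u(\lambda)d$, and
\[
x=\Gamma z+V(\lambda)\uid=T_A(\lambda)d,\qquad
u=W(\lambda)\uid=T_B(\lambda)d.
\]
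The definition of $d$ now reads $d=L(\lambda)d$. By (i) and (iii), $L$ has no
pole in $\operatorname{Re}s\ge0$, so $\|L(\lambda)\|<1$ by \eqref{eq:max} and
(iv). Therefore $d=0$, and \eqref{eq:mode} gives $z=0$ and $\psi=0$, that is,
$\zeta_0=0$.

\emph{Regulation.} Let $\zeta$ be any solution of \eqref{eq:cl}. Since
$w^{(N+1)}=0$, the derivative $\zeta^{(N+1)}$ solves $\dot y=My$, so it decays
exponentially. By Lemma~\ref{lem:identity}, $e$ is a constant matrix times
$\zeta^{(N+1)}$.
\end{proof}

\begin{rem}[Scope]
The standing assumptions of \cite{cm2026} also include stabilizability, a rank
condition at the origin, stability of the plant matrix, and minimality of the
filter realization. Nothing beyond (i)--(iv) was used above, so we have left
them out. The result for an exactly known plant, \cite[Lemma~1]{cm2026}, is
the case $\Delta A=0$, $\Delta B=0$, in which $L=0$.
\end{rem}

\begin{rem}[Other plants]
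Lemma~\ref{lem:identity} concerns the controller alone. Under its hypotheses,
the regulation step applies unchanged to any plant for which the closed loop
has the form \eqref{eq:cl}, possibly with more states, and $M$ is Hurwitz.
This includes an unmodeled actuator lag, as simulated in
\cite[Section~5.2]{cm2026}, provided that stability is checked separately.
\end{rem}

\section{A scalar example}\label{sec:example}

The identity can be checked by hand on the scalar design of
\cite[Section~5.1]{cm2026} with $N=0$. There $\An=-1$, $\Bn=C=1$ and
$W(s)=\omega_c/(s+\omega_c)$ with $\omega_c>0$. Taking $\xi=u$, equations
\eqref{eq:im}--\eqref{eq:filter} become
\[
\dot\eta=e-\chi,\qquad
\dot\chi=-\chi+(u-\uid),\qquad
\dot u/\omega_c=-(u-\uid).
\]
Subtracting the second and third equations from the first gives
\[
\frac{d}{dt}\Big(\eta-\chi-\frac{u}{\omega_c}\Big)=e,
\]
which is \eqref{eq:identity}. Although $\eta$ integrates the fictitious error
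$e-\chi$, the combination $\eta-\chi-u/\omega_c$ integrates the true one,
whatever the gains and the plant.

\section{Conclusions}\label{sec:conclusions}

When the filter and the plant copy are stable and the blocking conditions
hold, the controller of Cichella and Marconi contains an exact $(N+1)$-fold
integral of the true error. Regulation of polynomials of degree at most $N$ is
then an immediate consequence of internal stability. If the nominal unfiltered
loop is stable and the small-gain bound holds, internal stability follows from
one eigenvector calculation. The argument does not address the larger delay
margins observed numerically in \cite{cm2026}.

\begin{thebibliography}{9}

\bibitem{francis1975}
B.~A. Francis and W.~M. Wonham, ``The internal model principle for linear
multivariable regulators,'' \emph{Applied Mathematics and Optimization},
vol.~2, no.~2, pp.~170--194, 1975.

\bibitem{davison1976}
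E.~J. Davison, ``The robust control of a servomechanism problem for linear
time-invariant multivariable systems,'' \emph{IEEE Transactions on Automatic
Control}, vol.~21, no.~1, pp.~25--34, 1976.

\bibitem{cm2026}
V.~Cichella and L.~Marconi, ``Robust decoupled input filtering for internal
model principle-based output regulation of polynomial exogenous signals,''
arXiv:2611.14715, 2026.

\bibitem{davison1972}
E.~J. Davison, ``The output control of linear time-invariant multivariable
systems with unmeasurable arbitrary disturbances,'' \emph{IEEE Transactions on
Automatic Control}, vol.~17, no.~5, pp.~621--630, 1972.

\bibitem{franklin}
G.~F. Franklin, J.~D. Powell, and A.~Emami-Naeini, \emph{Feedback Control of
Dynamic Systems}, 7th~ed. Pearson, 2015, ch.~7.

\bibitem{hinrichsen1986}
D.~Hinrichsen and A.~J. Pritchard, ``Stability radius for structured
perturbations and the algebraic Riccati equation,'' \emph{Systems \& Control
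Letters}, vol.~8, no.~2, pp.~105--113, 1986.

\bibitem{morari1989}
M.~Morari and E.~Zafiriou, \emph{Robust Process Control}. Prentice Hall, 1989.

\bibitem{joo2016}
Y.~Joo, G.~Park, J.~Back, and H.~Shim, ``Embedding internal model in
disturbance observer with robust stability,'' \emph{IEEE Transactions on
Automatic Control}, vol.~61, no.~10, pp.~3128--3133, 2016.

\bibitem{cichella2026poly}
V.~Cichella, E.~Lovett, M.~Bin, N.~Mimmo, and L.~Marconi, ``Polynomial
internal models for finite-horizon robust output regulation with unstructured
exogenous signals,'' 2026, as cited in \cite{cm2026}.

\end{thebibliography}

\end{document}
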